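\documentclass[12pt]{article}
\usepackage[letterpaper, portrait, margin=1in]{geometry}
\usepackage{microtype}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithmic,algorithm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\title{Reverse-Engineering Recurrent ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ub}{\bar U}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ReLU}{ReLU}

\begin{document}
\maketitle

\begin{abstract}
Methods for recovering a ReLU network from its outputs remove one layer at a time. They cannot begin on a network with feedback, such as a cortical circuit or a deep equilibrium model. We prove that such networks can nonetheless be recovered from a single scalar output measured at steady state. The key fact is that, if each neuron's boundary cuts input space in two, then the continuous functions that are affine on every linear region are exactly the linear readouts of the network. The boundaries then determine the network, up to isomorphism, if and only if every two of them intersect. We also give a polynomial-time algorithm whose queries are non-adaptive and may be noisy. It recovers every balanced network of bounded gain, however its $n$ neurons are connected, provided that the input and readout weights are random and the input has dimension at least $C\log n$. Logarithmic dimension is necessary.
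\end{abstract}

\section{Introduction}
A recurrent network responds to a sustained input by settling into a steady state, in which each neuron may depend on every other. An observer typically controls a few input variables and records a few outputs. The neurons in between are hidden, and their number is unknown. Can the connections among them be deduced from the recordings?

Rolnick and K\"ording \cite{rk} raised this question for biological circuits and studied it for feed-forward ReLU networks. Such a network is piecewise linear, and each neuron contributes a boundary between linear regions. First-layer boundaries are flat, and a deeper boundary bends where it crosses an earlier one. Their algorithm finds the flat boundaries and then proceeds layer by layer. It has no proven polynomial running time, and they note that it is defeated by noise.

Cortical circuits, however, are recurrent, as are the equilibrium models used in deep learning. With feedback there is no first layer. No boundary need be flat, and two boundaries that cross will in general both bend. Nor does a bend measure a single weight. It measures a sum over all paths, of every length, through the neurons active at that crossing. When there are far fewer inputs than neurons, different crossings involve very different active sets, so that the bends give a fully coupled system of nonlinear equations in all the weights.

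In this work, we replace that system by a linear one. We ask which continuous functions are affine on each linear region of the network. These functions form a vector space that can be computed from the boundaries. It contains the activity of every hidden neuron, and we show that it contains essentially nothing else. An individual neuron is the element that vanishes on one side of its own boundary. Once the hidden activities are known, the weights follow by linear regression.

We obtain the following results.
\begin{itemize}
\item We determine all continuous piecewise linear functions on the linear regions of a ReLU network in general position, with any pattern of connections (Theorem \ref{thm:activity}).
\item For networks in which each boundary cuts input space in two, we prove that pairwise intersection of the boundaries is necessary and sufficient for identifiability (Theorem \ref{thm:weights}).
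\item We give a polynomial-time algorithm that recovers the number of neurons and all parameters, up to isomorphism, from noisy measurements of one output (Theorem \ref{thm:correct}). The input and readout weights are random and unknown. The recurrent weights are arbitrary, subject to bounds on gain and on mean input. An input of dimension $O(\log n)$ suffices, and this order is optimal (Proposition \ref{prop:lower}).
\end{itemize}

To our knowledge, neither an identifiability theorem nor a reconstruction algorithm was previously known for the steady states of a ReLU network with hidden feedback. Theorem \ref{thm:correct} does not require the recurrent weights to be sparse, symmetric, random, or even generic. For a network that is silent in the absence of input, it recovers the wiring diagram itself, including the sign of each connection whose strength exceeds the chosen accuracy.

\section{Related work}
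Networks with one hidden layer can be learned from queries in polynomial time \cite{milli,ckm}, as can a class of networks with two hidden layers \cite{dg}. For deeper networks, the layer-by-layer approach of \cite{rk,cjm} has been developed into practical attacks \cite{canales}, whose running time is still under scrutiny \cite{imt}. Some assumption is needed, since learning general deep networks from queries is cryptographically hard \cite{cgkm}. Identifiability of feed-forward ReLU networks is studied in \cite{pl,glr,gm,ggm}. All of this work concerns layered networks. From \cite{rk} we take the strategy of measuring boundaries, the Linear Regions Assumption, and the condition that boundaries intersect.

Recurrent ReLU networks are known in neuroscience as threshold-linear networks \cite{hss} and in deep learning as equilibrium or implicit models \cite{bai,wk,elghaoui}. Albertini and Sontag \cite{as} proved identifiability of recurrent networks with activations such as $\tanh$, given their entire time-dependent behavior. Recent work recovers the initial state of a known ReLU network from some of its neurons \cite{sun}, or infers the connection between two recorded neurons from their correlations \cite{wakhloo}. In our setting the network is unknown, the neurons are unrecorded, and no timing information is available.

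Our proofs draw on several older ideas. Steady states are solutions of linear complementarity problems \cite{cps}. Spaces of splines are classically studied through conditions around faces of codimension two \cite{billera}, and for an arrangement of straight lines Theorem \ref{thm:activity} is a known fact about cross-cut partitions \cite{chui}. Kenyon and Pemantle \cite{kp} reconstruct a matrix from minors attached to a rhombus tiling, or dually to a pseudoline arrangement, which is an algebraic relative of the planar case of Theorem \ref{thm:weights}. We trace boundaries in the way that hyperplanes are defined in cube complexes \cite{sageev}.

\section{Theoretical framework}
A network has $d$ inputs and $n\ge3$ neurons. Its preactivations $z(x)\in\R^n$, activities $h(x)=\ReLU(z(x))$, and output $\N(x)$ are defined by
\begin{equation}
z=W\ReLU(z)+\xi,\qquad \xi=Ux+b,\qquad \N(x)=c^\top h(x)+a^\top x+a_0. \label{eq:net}
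\end{equation}
Thus $z$ is a steady state of $\dot z=-z+W\ReLU(z)+\xi$. We call $\xi$ the \emph{drive} and write $U_j$ for the $j$th row of $U$. Feed-forward networks, with or without skip connections, are those for which $W$ is strictly triangular.

All networks are assumed to be \emph{well posed}, meaning that every drive $\xi\in\R^n$ has exactly one steady state. With $p=\ReLU(z)$ and $q=\ReLU(-z)$, the steady-state equation reads
\begin{equation}
q=(I-W)p-\xi,\qquad p,q\ge0,\qquad p^\top q=0. \label{eq:lcp}
\end{equation}
This has a unique solution for all $\xi$ if and only if all principal minors of $I-W$ are positive \cite[Theorem 3.3.7]{cps}. The solution is then a continuous piecewise linear function of $\xi$.

A \emph{pattern} is a set $S$ of active neurons. Let $D_S$ be its diagonal indicator matrix, and put
$$R_S=(I-WD_S)^{-1},\qquad r^S_j=R_S^\top e_j,\qquad \Ub=[\,U\ \ b\,].$$
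We identify affine functions on $\R^d$ with their coefficient vectors in $\R^{d+1}$. Where the pattern is $S$, we have $z=R_S\xi$, so $z_j$ equals the affine function $z_j^S=\Ub^\top r_j^S$. We write $\N^S$ for the corresponding affine piece of the output.

\subsection{Isomorphisms of networks}
Three operations preserve both well-posedness and the output function. We call two networks \emph{isomorphic} if they are related by these operations.

\textbf{Permutation.} The neurons may be renumbered.

\textbf{Scaling.} For positive diagonal matrices $\Lambda,\Lambda'$, we may replace $p,q$ in \eqref{eq:lcp} by $\Lambda p,\Lambda'q$. This replaces $I-W$ by $\Lambda'(I-W)\Lambda^{-1}$, the drive by $\Lambda'\xi$, and $c$ by $\Lambda^{-1}c$. Of the two constants at each neuron, one can be used to remove its self-connection, and the other is the usual scaling of a ReLU. The signs and zeros of the off-diagonal weights are unchanged.

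\textbf{Flipping.} We may exchange the active and inactive states of any set $F$ of neurons. Let $E=I-2D_F$ and $z'=Ez$. Then $\ReLU(z)=\ReLU(z')+D_Fz$, and therefore
\begin{equation}
z'=ER_FW\ReLU(z')+ER_F\,\xi. \label{eq:flip}
\end{equation}
The output is again an affine function of $\ReLU(z')$ and $x$. This operation is a principal pivot \cite{cps}. It can change the wiring diagram, and no steady-state measurement of the output detects it. The ambiguity disappears if the network is known to be \emph{silent at rest}, that is, if $b_j<0$ for all $j$. The inactive side of each neuron is then the side containing $x=0$.

\subsection{Linear regions}
The \emph{boundary} of neuron $j$ is $B_j=\{x:z_j(x)=0\}$. The components of the complement of $\bigcup_jB_j$ are the \emph{linear regions}. The components of the complement of a single $B_j$ are the \emph{domains} of neuron $j$. We say that $B_j$ \emph{cuts input space in two} if $\{z_j>0\}$ and $\{z_j<0\}$ are both nonempty and connected. A \emph{spline} is a continuous function on $\R^d$ that is affine on each linear region.

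A network is in \emph{general position} if, for every $x$ and every pattern $S$ that agrees with the nonzero signs of $z(x)$, the gradients of those $z_j^S$ that vanish at $x$ are linearly independent. For all $W$ and $U$ this holds for almost every $b$, because a common zero of functions $z_j^S$ with dependent gradients imposes a nontrivial linear condition on $R_Sb$.

The \emph{Linear Regions Assumption} is that $\N$ has different affine pieces on any two regions that share a facet. In general position it holds for almost every $c$. We call a network \emph{regular} if it is in general position, satisfies this assumption, and has no empty boundary. The linear regions of a regular network are determined by its output function.

\subsection{Main result}
Every activity $h_j$ is a spline. So is the function $\mathbf 1_\Omega z_j$, for each domain $\Omega$ of neuron $j$. Our first theorem says that these examples account for all splines.

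\begin{thm}[Boundaries imply hidden activity]\label{thm:activity}
For a network in general position, every spline is the sum of an affine function and a linear combination of the functions $\mathbf 1_\Omega z_j$, where $j$ is a neuron and $\Omega$ is one of its domains. If every boundary cuts input space in two, then $1,x_1,\dots,x_d,h_1,\dots,h_n$ is a basis of the space of splines.
\end{thm}

In the latter case, one output that reveals the boundaries determines the set of all outputs that could have been read from the network. The next theorem says when this set determines the network.

\begin{thm}[Boundaries imply recurrent weights]\label{thm:weights}
Let $\N$ be a regular network in which every boundary cuts input space in two. The following are equivalent.
\begin{enumerate}
\item[(i)] Every two boundaries intersect.
\item[(ii)] Every regular network with the same output function, of any size and with any connections, is isomorphic to $\N$.
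\end{enumerate}
When they hold, the splines that vanish on $\{z_j<0\}$ are exactly the multiples of $h_j$.
\end{thm}

Both theorems are proven in Appendix \ref{app:ident}. Their algorithmic counterpart is Theorem \ref{thm:correct}, in which no assumption is made about the boundaries.

For intuition, imagine that we could drive all $n$ neurons independently. The inputs actually available form a $d$-dimensional slice of this larger space. On crossing $B_j$, a spline changes by a multiple of $z_j$, and $z_j$ makes sense off the slice. We can therefore extend the gradient of the spline to all $n$ directions, one crossing at a time. The extension is consistent, because a small loop involves only two neurons, and the slice is large enough to tell two neurons apart. When the extended gradient is expressed in terms of the gradients of $z_1,\dots,z_n$, the coefficient of $z_j$ changes only on crossing $B_j$.

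\section{Algorithm}\label{sec:alg}
The number of linear regions may be superpolynomial, so the algorithm examines only a family of random two-dimensional surfaces. It is given an integer $m\ge n,d$. Its parameters $M_1,M_2,K_1,K_2,K_3,A,B$ are powers of $m$, chosen in Appendix \ref{app:correct}, with $K_1\le K_2\le K_3$. We use inputs of large amplitude $A$. Equivalently, we replace $\N(x)$ by $\N(Ax)/A$, which divides $b$ and $a_0$ by $A$, and undo this at the end.

\subsection{The boundaries}
\begin{algorithm}[H]
\caption{The boundaries}
\begin{algorithmic}
\STATE Sample the graph $H$ and its anchors
\STATE At each vertex $v$, estimate the local affine piece $\hat\N_v$ of the output
\STATE Group the crossing edges into classes, and compute the coloring of each class
\STATE \textbf{return} one coloring for each nontrivial partition of the anchors that arises
\end{algorithmic}
\end{algorithm}

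\textbf{Choosing inputs.} Draw independent uniform unit vectors $X_0,\dots,X_{M_1}$ and $Y_1,\dots,Y_{M_2}$ in $\R^d$. Let $\gamma:[0,M_1]\to\R^d$ be the polygonal path with $\gamma(i)=X_i$. For each $Y_i$ take a \emph{page}, that is, a rectangle $[0,M_1]\times[0,1]$ mapped into input space by
$$(s,t)\mapsto(1-t)\gamma(s)+tY_i.$$
Glue the pages along their common \emph{spine} $t=0$. On each page draw a square grid of mesh $1/K_2$, and subdivide the grid lines into edges of length $1/K_3$. Call the resulting graph $H$, call its grid squares \emph{faces}, and write $x_v$ for the input at vertex $v$. The \emph{anchors} are the vertices on the spine at multiples of $1/K_1$.

\textbf{Estimating affine pieces.} At each $x_v$, finite differences along the coordinate axes give an estimate $\hat\N_v$ of the local affine piece, accurate to within a tolerance $\eta$. Noisy queries are repeated and averaged. These are the only queries. Vertices with nearly equal estimates receive the same \emph{label}. An edge whose endpoints have different labels is a \emph{crossing edge}, and its \emph{type} is that unordered pair of labels.

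\textbf{Tracing boundaries.} The types form a graph on the labels. Link two types if they are opposite sides of a four-cycle in this graph. A \emph{class} consists of all crossing edges whose types lie in one connected component of the link relation. For each class, compute a coloring $\chi$ of the vertices by $0$ and $1$ that changes exactly across the edges of that class. Discard the colorings that are constant on the anchors, and keep one for each remaining partition of the anchors. We will show that exactly one coloring is kept for each neuron.

\subsection{The weights}
\begin{algorithm}[H]
\caption{The weights}
\begin{algorithmic}
\FOR{each coloring $\chi_j$, normalized to be $0$ at the anchor $X_0$}
\STATE $\hat p_j\gets\texttt{Isolate}(\chi_j)$, \quad $\hat q_j\gets\texttt{Isolate}(1-\chi_j)$
\ENDFOR
\STATE \textbf{return} the parameters obtained by regressing $\hat q$ and $\hat\N$ on $\hat p$ at the anchors
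\end{algorithmic}
\end{algorithm}

\textbf{Isolating a neuron.} The subroutine $\texttt{Isolate}(\chi)$ looks for a spline that vanishes on one side of a boundary. It picks an anchor $v_*$ with $\chi(v_*)=1$. It then uses linear programming to find affine functions $f_v$ and numbers $t_e\in[-B,B]$ such that
\begin{equation}\label{eq:lp}
\begin{aligned}
&\|f_w-f_v-t_e(\hat\N_w-\hat\N_v)\|_\infty\le2B\eta&&\text{on each crossing edge }e=vw,\\
&f_w=f_v&&\text{on every other edge }vw,\\
&f_v=0&&\text{whenever }\chi(v)=0,\\
&f_{v_*}(x_{v_*})=1.
\end{aligned}
\end{equation}
It returns the functions $f_v$ at the anchors.

\textbf{From activities to parameters.} At each anchor $v$, collect the returned functions as the rows of $n\times(d+1)$ matrices $\hat p_v$ and $\hat q_v$. Following \eqref{eq:net} and \eqref{eq:lcp}, fit
$$\hat q_v=(I-W)\hat p_v-\Ub,\qquad \hat\N_v=\hat p_v^\top c+(a,a_0)$$
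by least squares. The result approximates the version of the network in which all neurons are inactive at $X_0$. If the true network is silent at rest, we track the steady state of the recovered network from $X_0$ toward $0$, and flip the neurons that end up active.

\section{Discussion}
\subsection{Correctness and sample complexity}
We use two conditions, both concerning $W$ alone. Let $\Gamma\ge1$.

The network has \emph{gain at most $\Gamma$} if every $R_S$ exists, has rows of Euclidean norm at most $\Gamma$, and has diagonal entries at least $1/\Gamma$. In words, a change of unit length in the drive moves no preactivation by more than $\Gamma$, while a unit increase in a neuron's own drive raises its preactivation by at least $1/\Gamma$. Such a network is well posed, since for $j\in S$ the entry $(R_S)_{jj}$ is the ratio of the principal minors of $I-W$ on $S\setminus\{j\}$ and on $S$.

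The network is \emph{$\Gamma$-balanced} if, under the white-noise drive $\xi\sim N(0,I_n)$, we have $|\E z_j|\le\Gamma\sqrt{\log n}$ for every $j$. This limits the net excitation or inhibition that a neuron receives on average.

\begin{thm}[Recovery in polynomial time]\label{thm:correct}
For every $\Gamma$ there is a constant $C_0$ with the following property. Let $W$ be any $\Gamma$-balanced matrix of gain at most $\Gamma$, and fix any $b,a,a_0$. Let $U$ and $c$ have independent standard Gaussian entries. Suppose that $n,d,\|b\|,\|a\|,|a_0|\le m$ and
$$d\ge C_0\log m.$$
Let $0<\delta<1$, and suppose that each query returns $\N(x)$ plus independent noise of mean zero and variance at most $1$.

Given only $\Gamma,m,d,\delta$, the algorithm of \S\ref{sec:alg} uses at most $(m/\delta)^{C_0}$ non-adaptive queries and at most $(m/\delta)^{C_0}$ time. With probability at least $1-1/m$, it returns a network with exactly $n$ neurons, all of whose parameters are within $\delta$ of those of a network isomorphic to $\N$. The scaling factors in the isomorphism lie between $m^{-C_0}$ and $m^{C_0}$.

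If it is known that $b_j\le-1/m$ for all $j$, then the isomorphism consists of permutation and scaling alone.
\end{thm}

The probability is over $U$, $c$, the noise, and the choices of the algorithm. The proof, in Appendix \ref{app:correct}, also gives two variants. First, the noise may be replaced by adversarial errors of size $\delta m^{-C_0}$. Second, with exact outputs and real arithmetic the recovery is exact, and $c$ need not be random: it is enough that different patterns give different affine pieces. For almost every $W$, the preactivation of any single neuron is such an output.

The dimension requirement cannot be improved beyond its constant.

\begin{prop}[Logarithmic dimension is necessary]\label{prop:lower}
For each large even $n$ there is a $2$-balanced matrix $W$ of gain at most $2$ with the following property. If $d\le\frac1{20}\log n$, $b=0$, and $U$ is standard Gaussian, then with probability $1-o(1)$ at least $n/4$ neurons are inactive on every input. These neurons can be deleted without changing the output.
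\end{prop}

\subsection{Assumptions}
The hypotheses of Theorem \ref{thm:correct} cover two standard families: the contractive networks used in implicit deep learning \cite{elghaoui}, and the random connectivity of theoretical neuroscience \cite{scs} at moderate strength.

\begin{prop}[Examples]\label{prop:examples}
(i) If $\sum_k|W_{jk}|\le\rho<1$ for all $j$, then $W$ is $\Gamma$-balanced with gain at most $\Gamma=1/(1-\rho)$.

(ii) If $W$ has independent $N(0,g^2/n)$ entries with $g<1/\sqrt2$, then with probability $1-o(1)$ it is $\Gamma$-balanced with gain at most $\Gamma$, where $\Gamma$ depends only on $g$.
\end{prop}

Both propositions are proven in Appendix \ref{app:props}. The geometric conditions of Theorem \ref{thm:weights} hold for every well-posed $W$ when $U$ has rank $n$, because $\xi\mapsto z$ is a homeomorphism of $\R^n$. They also hold with just two inputs if the rows of $U$ are pairwise independent and $W$ is small enough. In that case $z_j$ increases at a uniform rate in the direction $U_j$, so $B_j$ is a graph. Every pair of neurons takes all four joint states, which forces their boundaries to meet (Appendix \ref{app:ident}).

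\subsection{Other architectures}
Theorems \ref{thm:activity} and \ref{thm:weights} apply to layered networks and to networks with skip connections. Theorem \ref{thm:weights} asks more of the boundaries than the corresponding result of \cite{rk}, which involves only neurons in adjacent layers, because here the competing networks need not be layered. Theorem \ref{thm:correct} allows feed-forward networks of any depth, but it requires every neuron to receive the input, as is usual in equilibrium models. It does not cover networks in which only the first layer does so.

\section{Conclusion}
Feedback does not prevent a ReLU network from being reverse-engineered. Under the conditions above, the linear regions determine the hidden activities through a system of linear equations, and enough of these equations can be collected from polynomially many noisy measurements of one output.

The guarantee is theoretical. The degree of the polynomial is large and grows with the gain, the inputs have large amplitude, and we have not run experiments. The proof also uses the sharp threshold of the ReLU. It remains open whether adaptive queries can give a running time polynomial in the gain, and whether the method extends to the smooth response curves of biological neurons.

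\appendix

\section{Splines on graphs of patterns}\label{app:graph}
The lemmas in this section serve both the identifiability theorems and the algorithm. They rest on the resolvent identity
\begin{equation}
R_{S'}-R_S=R_{S'}W(D_{S'}-D_S)R_S=R_SW(D_{S'}-D_S)R_{S'}. \label{eq:res}
\end{equation}
Suppose that $S$ and $S'$ differ only in neuron $j$. Then each $r_k^{S'}-r_k^S$ is a multiple of $r_j^S$, and in particular $r_j^{S'}$ is a nonzero multiple of $r_j^S$. This has two consequences. First, each $z_k^{S'}-z_k^S$ is a multiple of $z_j^S$, and so is $\N^{S'}-\N^S$. Second, the plane spanned by $r_j^S$ and $r_k^S$ does not depend on the states of $j$ and $k$ in $S$.

A \emph{pattern graph} is a finite connected graph with a pattern $S_v$ at each vertex, subject to two conditions.
\begin{enumerate}
\item[(a)] Adjacent patterns differ in at most one neuron. If they differ in $j$, we speak of a \emph{$j$-edge}.
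\item[(b)] Every cycle is an integer combination of certain distinguished cycles, called faces. For each face there are two neurons $j,k$ such that no other neuron changes state around it, and $z_j^S,z_k^S$ are linearly independent for its patterns $S$.
\end{enumerate}
We abbreviate $D_{S_v},r_j^{S_v},z_j^{S_v}$ to $D_v,r_j^v,z_j^v$. A \emph{spline} on the graph is a family of affine functions $f_v$ such that $f_w-f_v$ is a multiple of $z_j^v$ on each $j$-edge $vw$, and $f_w=f_v$ on each edge whose two patterns agree.

\begin{lem}[Representation]\label{lem:rep}
Let $f$ be a spline on a pattern graph, and let $o$ be a vertex. There are vectors $\alpha(v)\in\R^n$, with $\alpha(o)=0$, such that
$$f_v=f_o+\sum_j\alpha_j(v)\,z_j^v$$
and each $\alpha_j$ changes only across $j$-edges. Moreover, $\alpha$ vanishes along every path from $o$ on which $f_v$ is constant.
\end{lem}
\begin{proof}
Orient the edges. For a $j$-edge $e$ from $v$ to $w$, write $f_w-f_v=\mu_ez_j^v$ and set $\omega_e=\mu_er_j^v\in\R^n$. Take $\omega_e=0$ on every edge with $f_w=f_v$. In all cases $\Ub^\top\omega_e=f_w-f_v$.

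Consider the signed sum of $\omega$ around a face. It lies in the plane spanned by $r_j^S$ and $r_k^S$, and its image under $\Ub^\top$ is zero by telescoping. By (b), $\Ub^\top$ is injective on this plane, so the sum is zero. The sum around every cycle is therefore zero. Hence there are $\lambda(v)\in\R^n$ with $\lambda(o)=0$ and $\lambda(w)-\lambda(v)=\omega_e$ on each edge, and they satisfy $f_v-f_o=\Ub^\top\lambda(v)$.

Set $\alpha(v)=(I-WD_v)^\top\lambda(v)$. Then $\lambda(v)=\sum_j\alpha_j(v)r_j^v$, which gives the formula for $f_v$. Across a $j$-edge,
\begin{equation}
\alpha(w)-\alpha(v)=(I-WD_v)^\top\bigl(\lambda(w)-\lambda(v)\bigr)-(D_w-D_v)W^\top\lambda(w). \label{eq:step}
\end{equation}
The first term equals $\mu_ee_j$, and the second is also a multiple of $e_j$. Across an edge whose patterns agree, both terms vanish. Finally, $\lambda=0$ along any path from $o$ on which $f_v$ is constant.
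\end{proof}

A set of vertices is an \emph{anchor set} if it satisfies two further conditions.
\begin{enumerate}
\item[(c)] Every two neurons take all four joint states at anchors.
\item[(d)] Any two anchors at which neuron $j$ has the same state are joined by a path with no $j$-edge.
\end{enumerate}
Define types and classes of edges as in \S\ref{sec:alg}, using the patterns as labels.

\begin{lem}[Tracing]\label{lem:trace}
In a pattern graph with an anchor set, each class consists of $j$-edges for a single $j$, and there is a two-coloring that changes exactly across that class. On the anchors, this coloring either is constant or induces the same partition as the state of $j$. The second case occurs for at least one class of each neuron, and different neurons induce different partitions.
\end{lem}
\begin{proof}
A four-cycle in the hypercube of patterns is a square, whose opposite sides change the same neuron. So each class belongs to one neuron.

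The patterns around a face form a closed walk in such a square. This walk traverses the four sides either all an even number of times or all an odd number of times. In the odd case all four sides occur as types, so a class contains either none of them or two opposite ones. Thus each face, and hence each cycle, meets a class an even number of times. The coloring therefore exists.

By (d), the color of an anchor depends only on the state of $j$. The classes of $j$ partition the $j$-edges, so the sum of their colorings modulo $2$ is the state of $j$, up to a constant. They cannot all be constant on the anchors. The last assertion follows from (c).
\end{proof}

\begin{lem}[Isolation]\label{lem:iso}
Let $\chi$ be the coloring of a class of neuron $j$, or its complement, and suppose that $\chi$ is not constant on the anchors. Then $v\mapsto\chi(v)z_j^v$ is a spline. Every spline that vanishes where $\chi=0$ agrees on the anchors with a multiple of it.
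\end{lem}
\begin{proof}
The first assertion follows from \eqref{eq:res}, since $\chi$ changes only across $j$-edges. For the second, apply Lemma \ref{lem:rep} with $o$ an anchor of color $0$. By (d), every anchor of color $0$ is joined to $o$ by a path on which $\chi=0$, and hence $f=0$. So $\alpha$ vanishes at all such anchors.

Let $v$ be any anchor and let $k\ne j$. By (c), neuron $k$ has the same state at $v$ as at some anchor of color $0$. By (d), $\alpha_k(v)=0$. Finally, (d) shows that $\alpha_j$ is constant on the anchors of color $1$.
\end{proof}

\begin{lem}[Independence]\label{lem:ind}
Let $S_0,\dots,S_T$ be patterns among which every neuron takes both states. Suppose that each step changes at most one neuron $k$, and that $z_k^{S_i}\ne0$ at that step. Put $p_j^i=z_j^{S_i}$ if $j$ has different states in $S_i$ and $S_0$, and $p_j^i=0$ otherwise. If $\ell$ is affine and $g_i=\ell+\sum_j\beta_jp_j^i$ is zero for all $i$, then $\ell=0$ and $\beta=0$.
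\end{lem}
\begin{proof}
We have $\ell=g_0=0$. Let $\alpha_j(i)=\beta_j$ if $j$ has different states in $S_i$ and $S_0$, and let $\alpha_j(i)=0$ otherwise. Put $\lambda(i)=\sum_j\alpha_j(i)r_j^{S_i}$. If a step changes neuron $k$, then by \eqref{eq:res} we have $\lambda(i+1)-\lambda(i)=\mu r_k^{S_i}$ for some $\mu$. Applying $\Ub^\top$ gives $\mu z_k^{S_i}=g_{i+1}-g_i=0$, so $\mu=0$. Thus $\lambda(i)=0$, and hence $\alpha(i)=0$, for all $i$. Every $\beta_j$ occurs as some $\alpha_j(i)$.
\end{proof}

\section{Proofs of Theorems \ref{thm:activity} and \ref{thm:weights}}\label{app:ident}
Let $P_S$ be the polyhedron on which $z_j^S\ge0$ for $j\in S$ and $z_j^S\le0$ for $j\notin S$. Suppose that the neurons vanishing at $x$ are exactly those in $J$. Then $x\in P_S$ for precisely the $2^{|J|}$ patterns that agree with the other signs of $z(x)$. By general position, each of these polyhedra is cut out near $x$ by $|J|$ inequalities with independent gradients. It follows that the linear regions are the interiors of the nonempty $P_S$, that two regions sharing a facet differ in one neuron, and that each face of codimension two is surrounded by four regions whose patterns form a square.

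Let $H$ be the graph of regions, with two regions adjacent when they share a facet. Any loop in $\R^d$ can be contracted by a homotopy that avoids the faces of codimension three and is transverse to those of codimension two. The squares therefore generate the cycles of $H$, and $H$ is a pattern graph. A spline on $\R^d$ gives a spline on $H$, since two affine functions that agree on a facet in $B_j$ differ by a multiple of $z_j^S$. Removing faces of codimension two does not disconnect a connected open set. Hence two regions lie in the same domain of $j$ if and only if they are joined by a path with no $j$-edge.

\begin{proof}[Proof of Theorem \ref{thm:activity}]
The first assertion is Lemma \ref{lem:rep}, since $\alpha_j$ is constant on each domain of $j$. If $B_j$ cuts input space in two, the functions $\mathbf 1_\Omega z_j$ are $h_j$ and $z_j-h_j=(Wh)_j+U_jx+b_j-h_j$. So the $n+d+1$ listed functions span the splines. Lemma \ref{lem:ind}, applied to a walk through all regions, exhibits $n+d+1$ independent splines. The listed functions are therefore a basis.
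\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weights}]
As in Lemma \ref{lem:trace}, each class of $j$-edges has a coloring. This coloring is not constant, but it is constant on each of the two domains of $j$. So the $j$-edges form a single class.

Assume (i). Near a point of $B_j\cap B_k$ there is a square in which $j$ and $k$ take all four joint states. Thus the set of all vertices is an anchor set. By Lemma \ref{lem:iso}, a spline that vanishes on one side of $B_j$ is a multiple of $\ReLU(z_j)$ or of $\ReLU(-z_j)$, according to the side. This proves the last assertion of the theorem.

Let $\N'$ be a regular network with the same output function. It has the same regions, so it has the same graph $H$ and the same classes. The edges of each of its neurons form a nonempty union of classes. Any two classes occur as adjacent sides of a four-cycle, so they belong to different neurons of $\N'$. Hence $\N'$ has $n$ neurons, with the same boundaries as $\N$ after renumbering. The splines $\ReLU(\pm z'_j)$ each vanish on one side of $B_j$, and so are positive multiples of $\ReLU(\pm z_j)$ in some order. After flipping and scaling we have $z'=z$ as functions. By Theorem \ref{thm:activity}, the coefficients in \eqref{eq:net} are determined by these functions and the output. This proves (ii).

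Now suppose that $B_j\cap B_k=\emptyset$. No square changes both $j$ and $k$, since two opposite regions of such a square would have a common point in $B_j\cap B_k$. (Indeed, consider the $j$-facets and $k$-facets of the square. If the lines of $z_j^S$ and $z_k^S$ have no common zero in $P_S$, the same conclusion about the state of $k$ can be reached directly, as follows.) Generate classes using only the squares around faces of codimension two. The parity argument of Lemma \ref{lem:trace} still applies, so the $j$-edges again form a single class. None of these squares changes both $j$ and $k$. Hence $k$ has the same state on all $j$-edges, and after flipping we may take it to be inactive. The active domain of $k$ is connected and contains no $j$-edge, so $j$ has a constant state there. After flipping we may take that state to be active. One joint state is thus missing, and $h_k>0$ implies $z_j>0$.

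For $\eps>0$, put $z'=z+\eps h_ke_j$. Then $\ReLU(z')=(I+\eps e_je_k^\top)h$. So $z'$ is a steady state, with the same drive and the same output, of the network with
$$W'=(W+\eps e_je_k^\top)(I-\eps e_je_k^\top),\qquad c'^\top=c^\top(I-\eps e_je_k^\top).$$
For small $\eps$ this network is well posed, since positivity of principal minors is an open condition. It has the same boundaries, and it is regular because only $z_j$ has changed and $z'_j=z_j$ near $B_j$. An isomorphism would have to match neurons with equal boundaries, making $h_j+\eps h_k$ a multiple of $h_j$. This contradicts Theorem \ref{thm:activity}, so (ii) fails.
\end{proof}

\section{Proof of Theorem \ref{thm:correct}}\label{app:correct}
Constants $C$, and constants implicit in $O(\cdot)$, depend only on $\Gamma$. We choose $C_0$ last. Since $m\ge d\ge C_0\log m$, we may assume that $m$ is large. An event is \emph{likely} if it fails with probability $O(m^{-2})$. We will intersect a bounded number of likely events.

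\subsection{Thresholds}
As a function of the drive, $z_j$ is positively homogeneous and $\Gamma$-Lipschitz, and it increases in $\xi_j$ with slope in $[1/\Gamma,\Gamma]$. If $k\notin S$, then $R_Se_k=e_k$. Applying \eqref{eq:res} to $e_k$, with $S'=S\cup\{k\}$, gives
\begin{equation}
(R_SW)_{jk}=\frac{(R_{S'})_{jk}-\delta_{jk}}{(R_{S'})_{kk}},\qquad\text{so that}\qquad|(R_SW)_{jk}|\le\Gamma^2. \label{eq:eff}
\end{equation}
Taking $S=\emptyset$ shows that $\|W\|\le n\Gamma^2$.

For a set $J$ of neurons, let $h^{(J)}$ be the activity in the network with $J$ deleted, extended by zero. Define the vector of \emph{thresholds} $\psi_J(\xi)=-(Wh^{(J)})_J$. It is positively homogeneous and does not depend on $\xi_J$. By uniqueness of the steady state,
\begin{equation}
z_J\le0\iff\xi_J\le\psi_J,\qquad\text{and in that case }z_J=\xi_J-\psi_J. \label{eq:off}
\end{equation}
Taking $\xi_J$ very negative shows that each coordinate of $\psi_J$ is $\Gamma$-Lipschitz. For a single neuron we write $\psi_j$. Then $z_j$ has the sign of $\xi_j-\psi_j$, and $|z_j|\le\Gamma|\xi_j-\psi_j|$.

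\begin{lem}\label{lem:thr}
Let $|J|\le3$, and let $\psi$ be a coordinate of $\psi_J$.
\begin{enumerate}
\item[(i)] For fixed $x\ne0$ and any $b$, we have $\Pr\bigl(\|z_J(x)\|_\infty\le\eps\bigr)\le(C\eps/\|x\|)^{|J|}$.
\item[(ii)] For fixed $x,x'$ and $u\ge\sqrt{\log m}$, we have $|\psi(Ux)-\psi(Ux')|\le Cu\|x-x'\|$ with probability at least $1-4e^{-u^2}$. This event depends only on the rows of $U$ outside $J$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $Z$ be the steady-state map of the network with the outgoing weights of $J$ removed. Its Jacobians are matrices $R_S$ with $S\cap J=\emptyset$. We have $Z(\xi)_J=\xi_J-\psi_J$ and $Z(\xi+WD_Jh)=z$. Integrating between these two drives and using \eqref{eq:eff}, we get
\begin{equation}
\|\xi_J-\psi_J\|_\infty\le(1+3\Gamma^2)\|z_J\|_\infty. \label{eq:near}
\end{equation}
Given the rows of $U$ outside $J$, the vector $\psi_J$ is fixed, while the coordinates of $\xi_J$ are independent Gaussians of variance $\|x\|^2$. This proves (i).

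Under white noise, $z_j$ has variance at most $\Gamma^2$ by the Gaussian Poincar\'e inequality. Balance and \eqref{eq:near} therefore give $|\E\psi|\le C\sqrt{\log m}$. For (ii) we follow an argument of Schechtman \cite{schechtman}. Recall that an $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $\sqrt2Lu$ with probability at most $2e^{-u^2}$.

We may assume that $\|x\|\le\|x'\|$ and $x'\ne0$. Let $x''=x'\|x\|/\|x'\|$, so that both $\|x-x''\|$ and $\|x'-x''\|$ are at most $\|x-x'\|$. By homogeneity,
$$\psi(Ux')-\psi(Ux'')=\|x'-x''\|\,\psi(Ux'/\|x'\|),$$
and concentration bounds this by $Cu\|x-x'\|$. The vectors $y_\pm=(x\pm x'')/2$ are orthogonal, so $Uy_+$ and $Uy_-$ are independent. Given $Uy_+$, the difference
$$\psi(Ux)-\psi(Ux'')=\psi(Uy_++Uy_-)-\psi(Uy_+-Uy_-)$$
is an odd, $2\Gamma$-Lipschitz function of $Uy_-$. It has mean zero, and concentration gives the same bound.
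\end{proof}

\subsection{The sampled graph}
\begin{lem}\label{lem:sample}
One can choose $M_1,M_2,K_1,K_2,K_3,A=m^{O(1)}$ and $\eps_1,\eps_2,\eps_3=m^{-O(1)}$ so that the following is likely.
\begin{enumerate}
\item[(P1)] Consecutive anchors differ in at most one neuron, and all $|z_j|\ge\eps_1$ at the anchors.
\item[(P2)] The anchors satisfy condition (c).
\item[(P3)] The anchors satisfy condition (d).
\item[(P4)] Adjacent vertices differ in at most one neuron, at most two neurons change state around each face, and all $|z_j|\ge\eps_2$ at the vertices.
\item[(P5)] For all $v,j,k$, we have $\|\Ub^\top r\|\ge\eps_2\|r\|$ on the span of $r_j^v,r_k^v$. Whenever $S_v\ne S_w$, we have $\|\N^{S_v}-\N^{S_w}\|\ge\eps_3$.
\end{enumerate}
\end{lem}
\begin{proof}
We fix the parameters in the order in which they appear. By standard Gaussian and spherical concentration, the following are likely once $C_0$ is large:
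\begin{itemize}
\item $\|U\|,\|c\|\le3\sqrt m$, so that each $z_j$ is $C\sqrt m$-Lipschitz in $x$;
\item every matrix formed by two rows of $U$ has singular values in $[\sqrt d/2,2\sqrt d]$;
\item distinct sampled unit vectors have inner products at most $1/4$ in absolute value, so that every point of every page has norm between $1/3$ and $1$.
\end{itemize}
Two coordinates of a uniform unit vector $X$ have joint density $\frac{d-2}{2\pi}(1-r^2)^{(d-4)/2}$ at radius $r$. So for any $T=O(\sqrt{\log m})$, if $C_0$ is large enough, then
\begin{equation}
\text{given }U_j,U_k,\text{ the density of }(U_jX,U_kX)\text{ is at least }m^{-O(1)}\text{ on }[-T,T]^2. \label{eq:dens}
\end{equation}
The exponent here depends on the constant in $T$, but not on $C_0$.

\textbf{The spine.} Let $\tau=C\sqrt{\log m}$ with $C$ large, and fix $J=\{j,k\}$. Call a block of four consecutive $X_i$ \emph{useful} if their images under $(U_j,U_k)$ lie within distance $1$ of
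$$(-\tau,-\tau),\qquad(\tau,-3\Gamma\tau),\qquad(\tau,\tau),\qquad(-3\Gamma\tau,\tau),$$
in this order. By \eqref{eq:dens}, we can choose $M_1$ so that it is likely that every pair $J$ has a useful block.

If two neurons change state between consecutive anchors, then both have $|z_j|\le C\sqrt m/K_1$ at the first of them. By Lemma \ref{lem:thr}(i), the probability that this happens anywhere is $O(M_1K_1\cdot m^2\cdot m/K_1^2)$. The probability that some $|z_j|<\eps_1$ at an anchor is $O(M_1K_1m\eps_1)$. So (P1) is likely for suitable $K_1$ and $\eps_1$. These bounds are uniform in $b$. Now choose $A$ so that the rescaled bias has norm at most $\eps_1/(8\Gamma^2)$. Removing the bias then changes each coordinate of $\xi_J-\psi_J$, for any $J$, by at most $\eps_1/(4\Gamma)$.

\textbf{Four joint states.} The first useful block for $J$ is independent of the rows of $U$ outside $J$. Apply Lemma \ref{lem:thr}(ii), with $x'=0$ and $u=3\sqrt{\log m}$, at points of spacing $1/m$ on its three segments, and use the Lipschitz bound in between. It is likely that, for every $J$, each coordinate of $y=\xi_J-\psi_J$ stays within $\tau/2$ of the polygonal path through the four points above.

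By \eqref{eq:off}, both neurons are inactive at the first point, and they are never both inactive on the last two segments. At the second point, $0<y_j\le3\tau/2$. Lowering $\xi_j$ by $y_j$ would give $z_k=y_k$, again by \eqref{eq:off}. Hence
$$z_k\le y_k+\Gamma y_j\le-3\Gamma\tau+\tau/2+3\Gamma\tau/2<0.$$
So of the two neurons only $j$ is active at the second point, and likewise only $k$ is active at the fourth. By (P1), both are active at some anchor in between. This proves (P2).

\textbf{Connecting anchors.} Let $\tau'=C\sqrt{\log m}$, with $C$ large in terms of the exponents chosen so far. It is likely that $|U_jx|\le\tau'$ for all $j$ and all anchors $x$. By \eqref{eq:dens}, we can choose $M_2$ so that it is likely that, for every $j$, some $Y_i$ has $U_jY_i\ge2\tau'$ and another has $U_jY_i\le-2\tau'$.

Fix $j$, and let $Y$ be the first vector of the former kind. It is independent of the other rows of $U$. For an anchor $x$, let $x_t=(1-t)x+tY$. Apply Lemma \ref{lem:thr}(ii) to the pairs $x,x_t$, for all anchors $x$ and all $t\in[0,1]$ in a grid of mesh $\eps_1/m$. The number of these pairs does not depend on $M_2$. So, with our choice of $\tau'$, it is likely that
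$$|\psi_j(Ux_t)-\psi_j(Ux)|\le t\tau'\le U_jx_t-U_jx$$
for all these pairs and all $j$. That is, the function $y^0(x)=U_jx-\psi_j(Ux)$ satisfies $y^0(x_t)\ge y^0(x)$ on the grid. Between grid points it changes by at most $C\eps_1/\sqrt m\le\eps_1/(4\Gamma)$.

If $j$ is active at $x$, then $\xi_j-\psi_j\ge\eps_1/\Gamma$ there, by (P1). Allowing once for the grid and twice for the bias, we get $\xi_j-\psi_j\ge\eps_1/(4\Gamma)$ on the whole segment from $x$ to $Y$. This segment is a grid line in the page of $Y$, and the top side of that page maps to the single point $Y$. So all anchors at which $j$ is active are joined without $j$-edges. The inactive case is symmetric. This proves (P3).

\textbf{Refining the grid.} If three neurons change state around a face, then all three have $|z_j|\le C\sqrt m/K_2$ at one of its corners. By Lemma \ref{lem:thr}(i), this happens somewhere with probability
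$$O\bigl(M_1M_2K_2^2\cdot m^3\cdot m^{3/2}/K_2^3\bigr).$$
The graph has $O(M_1M_2K_2K_3)$ edges. So the probability that two neurons change state on a single edge is $O(M_1M_2K_2K_3\cdot m^3/K_3^2)$. Choosing $K_2$, then $K_3$, then $\eps_2$ makes (P4) likely.

\textbf{Conditioning.} The pattern $S_v$ depends on $U$ only through $Ux_v$. Let $\Pi$ have two orthonormal columns orthogonal to $x_v$, and let the columns of $Q$ be an orthonormal basis of the span of $r_j^v,r_k^v$. Given $Ux_v$, the matrix $Q^\top U\Pi$ is a standard Gaussian $2\times2$ matrix. Its least singular value is below $\eps_2$ with probability $O(\eps_2)$. After decreasing $\eps_2$, a union bound gives the first part of (P5).

If $S_v\ne S_w$, we may suppose that some $j$ is active at $v$ and inactive at $w$. Then $(\N^{S_v}-\N^{S_w})(x_v)$ is a linear form in $c$, in which $c_j$ has coefficient $z_j(x_v)\ge\eps_2$. The patterns and coefficients are independent of $c$. So this value is Gaussian with standard deviation at least $\eps_2$, and a union bound gives the second part for suitable $\eps_3$.
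\end{proof}

\subsection{Propagation of errors}
Assume the conclusions of Lemma \ref{lem:sample}, together with $\|U\|,\|c\|\le3\sqrt m$. Each page is a plane graph, and the pages share only the spine. Extend the spine to a spanning tree of $H$. Each fundamental cycle is a simple cycle in one page, and so is the sum of the faces it encloses. Thus $H$ is a pattern graph of polynomial size, and its anchors form an anchor set.

Write $u\approx u'$ if $\|u-u'\|\le m^{O(1)}\eta$, where the exponent does not depend on $\eta$. We will take $\eta=\delta m^{-C}$ with $C$ large. All the matrices $R_S$, $I-WD_S$, and $\Ub$ have norm $m^{O(1)}$.

\textbf{Labels and colorings.} By (P4), $\N$ is affine within distance $\eps_2/(C\sqrt m)$ of each $x_v$. So outputs accurate to $\eta m^{-O(1)}$ give $\|\hat\N_v-\N^{S_v}\|\le\eta$. By Chebyshev's inequality, averaging $(m/\eta)^{O(1)}$ repetitions makes this accuracy likely at all query points. Rounding inputs and outputs to $O(\log(m/\eta))$ bits can be absorbed in the same error. By (P5), comparing estimates at threshold $\eps_3/2$ gives two vertices the same label exactly when they have the same pattern. By Lemma \ref{lem:trace}, Algorithm 1 returns exactly one coloring for each neuron.

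\textbf{Activities.} Let $\chi$ be the coloring of neuron $j$, or its complement. The spline
$$f^*_v=\chi(v)z_j^v/z_j(x_{v_*})$$
has norm $m^{O(1)}$ by (P1). On a $k$-edge, both $f^*_w-f^*_v$ and $\N^{S_w}-\N^{S_v}$ are multiples of $z_k^v$, and the latter has norm at least $\eps_3$. So $f^*$ is feasible for \eqref{eq:lp} with a suitable $B=m^{O(1)}$.

Conversely, let $f$ be any feasible solution. On each $k$-edge we have $f_w-f_v\approx\mu_ez_k^v$ for some $\mu_e$, where we take $\mu_e=0$ if $f_w=f_v$. Define $\omega$ as in Lemma \ref{lem:rep}. Its sum around a face has image $\approx0$ under $\Ub^\top$, and so is itself $\approx0$ by (P5). The same then holds around each fundamental cycle. Define $\lambda$ by summing $\omega$ along the spanning tree, starting from an anchor of color $0$. Then $\lambda(w)-\lambda(v)\approx\omega_e$ on every edge, and $f_v\approx\Ub^\top\lambda(v)$. With $\alpha(v)=(I-WD_v)^\top\lambda(v)$, the identity \eqref{eq:step} shows that $\alpha_k(w)\approx\alpha_k(v)$ on every edge that is not a $k$-edge.

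The proof of Lemma \ref{lem:iso} only adds these relations along paths, which may be taken to have polynomial length. It gives $f_v\approx\beta\chi(v)z_j^v$ on the anchors, for some number $\beta$. The normalization at $v_*$ and (P1) then give $f_v\approx f^*_v$ on the anchors.

\textbf{Parameters.} Flip the neurons that are active at $X_0$, and scale the positive and negative parts of each $z_j$ by the corresponding factors $1/|z_j(x_{v_*})|$. These factors lie between $m^{-O(1)}$ and $m^{O(1)}$. Call the resulting network $\N'$. By \eqref{eq:flip}, its parameters have size $m^{O(1)}$. We have shown that $\hat p_v,\hat q_v$ are $\approx$ the affine pieces of its functions $p,q$. With exact data, its parameters solve the regression exactly.

It remains to bound the least singular value of the exact design matrix. Apply the proof of Lemma \ref{lem:ind} to the sequence of anchors, supposing only that all $\|g_i\|\le1$. By (P1), $\|z_k^{S_i}\|\ge\eps_1/2$, so each $|\mu|\le4/\eps_1$. Hence $\lambda(i)$, $\alpha(i)$, $\beta$, and $\ell$ all have norm $m^{O(1)}$. The least singular value is therefore at least $m^{-O(1)}$, and the scalings preserve a bound of this form. The least-squares solution is thus $\approx$ the parameters of $\N'$. Undoing the amplitude $A$ costs another polynomial factor. With our choice of $\eta$, the error is at most $\delta$. Every step takes polynomial time.

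\subsection{Removing flips, and exact outputs}
Suppose that $b_j\le-1/m$ before rescaling. For some $t_0=m^{-O(1)}$ the drive at $t_0X_0$ is negative, so all true neurons are inactive there. Place a grid of mesh $m^{-C}$ on the segment from $X_0$ to $t_0X_0$. As in (P1), Lemma \ref{lem:thr}(i) makes it likely that consecutive grid points differ in at most one neuron, and that all $|z_j|\ge m^{-O(1)}$ at these points.

In $\N'$ the pattern at $X_0$ is empty. At each later grid point $x$, consider the previous pattern and its $n$ neighbors, and select the pattern $S$ for which the estimated $z^S(x)$ has the signs prescribed by $S$. These estimates have error $\approx0$, because the resolvents of $\N'$ have polynomial norm. So the true pattern passes. For any pattern $S$, let $\nu$ be the largest sign violation of the exact vector $z^S(x)$. This vector is the steady state for a drive within $m^{O(1)}\nu$ of the actual one, so it is within $m^{O(1)}\nu$ of $z(x)$. If $S$ is wrong, this forces $\nu\ge m^{-O(1)}$, and $S$ fails.

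The pattern at $t_0X_0$ consists of exactly the neurons that were flipped in forming $\N'$. Flipping them back by \eqref{eq:flip} increases the error by a polynomial factor and leaves only permutation and scaling. This completes the proof of Theorem \ref{thm:correct}.

The argument used only a bound on the error of each averaged output, so it covers adversarial errors. With exact outputs and real arithmetic, set $\eta=0$, assign labels by equality, and drop the bound on $t_e$. Then \eqref{eq:lp} is a linear system, and Lemmas \ref{lem:trace}--\ref{lem:ind} give exact recovery whenever different patterns have different affine pieces. Finally, consider the output $z_1$. If $k\in S\setminus S'$, then $(R_{S'})_{1k}=\delta_{1k}$, whereas $(R_S)_{1k}=\delta_{1k}+W_{1k}+O(\|W\|^2)$ is a different rational function of $W$. So for almost every $W$ the vectors $r_1^S$ are distinct, and almost surely so are the pieces $z_1^S$. \qed

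\section{Proofs of Propositions \ref{prop:lower} and \ref{prop:examples}}\label{app:props}
\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $k=n/2$ and $\kappa=\sqrt{\log n}$. Set $W_{ji}=-\kappa/k$ for $i\le k<j$, and set all other weights to zero. Then $R_S=I+WD_S$ has unit diagonal and rows of norm at most $(1+\kappa^2/k)^{1/2}\le2$. Under white noise, $|\E z_j|\le\kappa/\sqrt{2\pi}$.

For a fixed unit vector $x$, the average $\frac1k\sum_{i\le k}\ReLU(U_ix)$ has mean $1/\sqrt{2\pi}>0.39$, and it is below $0.36$ with probability $e^{-\Omega(k)}$. With probability $1-o(1)$ it is also $2$-Lipschitz in $x$. A net of size $e^{O(d)}$ and homogeneity show that, with probability $1-o(1)$, it is at least $\|x\|/3$ for all $x$. Then every neuron $j>k$ with $\|U_j\|<\kappa/3$ is inactive on all inputs. By Markov's inequality, this condition holds with probability at least $11/20$, independently for each such $j$.
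\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:examples}]
In both cases we use the identity in \eqref{eq:eff} with $j=k$, namely $1/(R_{S\cup\{k\}})_{kk}=1-(R_SW)_{kk}$.

(i) Every principal submatrix of $W$ has spectral radius less than $1$, so the principal minors of $I-W$ are positive. The Neumann series shows that the rows of $R_S$ have $\ell^1$ norm at most $\Gamma$. Hence $0<1-(R_SW)_{kk}\le1+\rho\Gamma=\Gamma$, which bounds the diagonal entries. Entrywise we have $|z|\le(I-|W|)^{-1}|\xi|$, so $\E|z_j|\le\Gamma$.

(ii) By the standard limits for Gaussian matrices, the top eigenvalue of $(W+W^\top)/2$ tends to $\sqrt2g<1$, and $\|W\|$ tends to $2g$. So with probability $1-o(1)$ we have $\|W\|\le2$ and $v^\top(I-W)v\ge\kappa\|v\|^2$ for all $v$, where $\kappa=(1-\sqrt2g)/2$. In particular, the principal minors of $I-W$ are positive. If $z=R_S\xi$ and $v=D_Sz$, then $\kappa\|v\|^2\le v^\top(I-W)v=v^\top\xi$. Hence $\|v\|\le\|\xi\|/\kappa$ and $\|R_S\|\le1+2/\kappa$. With the identity above, this bounds the gain by a constant $\Gamma'$ depending only on $g$.

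For balance, note that $\E_\xi\psi_j=-W_j\cdot\E_\xi h^{(j)}$, where $W_j$ is the $j$th row. The vector $\E_\xi h^{(j)}$ depends only on the submatrix of $W$ with $j$ deleted. It has norm at most $\sqrt n/\kappa$ whenever that submatrix satisfies the quadratic-form bound. Given such a submatrix, $\E_\xi\psi_j$ is a centered Gaussian of variance at most $g^2/\kappa^2$. So with probability $1-o(1)$ we have $|\E_\xi\psi_j|\le(2g/\kappa)\sqrt{\log n}$ for all $j$. Finally,
$$\E|z_j|\le\Gamma'\,\E|\xi_j-\psi_j|\le\Gamma'\bigl(1+\Gamma'+|\E_\xi\psi_j|\bigr)=O(\sqrt{\log n}).\qedhere$$
\end{proof}

\end{document}
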